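# A Sharp Memory Threshold for Near-Optimal Disturbance Containment in Networked LQR

Claude

*Autonomous unpublished manuscript*

## Abstract

Localized System Level Synthesis yields controllers that confine each disturbance to a neighborhood and remove it in finite time. Known designs that do so within a loss $\varepsilon$ per node of centralized LQR use order $\log(1/\varepsilon)$ controller states per node. We determine how many states a linear time invariant controller needs. We consider uniformly regular, statistically homogeneous networks of polynomial growth that admit one uniformly bounded contained response and satisfy a rank condition at the origin. As the network grows and then $\varepsilon\to0$, the least number of states per node tends to an explicit, possibly infinite, threshold given by the Green potential of the optimal closed-loop spectrum. Above the threshold, every loss tolerance is met with a radius and a horizon independent of network size. Below it, even a centralized controller with a finite impulse response closed loop has loss bounded away from zero. For spatially invariant networks, the threshold is finite exactly when no nonzero optimal pole is shared by all spatial frequencies. In that case polylogarithmic radius and horizon suffice. Otherwise logarithmic memory is necessary.

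## 1 Introduction

In a power grid, a building, or a process network, one may want a disturbance to stay near its source and to end after a known time. System Level Synthesis (SLS) expresses both requirements as support constraints on the closed-loop responses [1, 2, 3]. The optimal linear quadratic regulator (LQR) generally meets neither. However, it is a static gain, and a local static gain approximates it well [4]. Any memory in a near-optimal controller is therefore a cost of containment.

Zhou and Matias [5] recently showed that containment is compatible with any loss $\varepsilon$ per node. On networks of polynomial growth with a local deadbeat gain, a radius and a horizon of order $\log(1/\varepsilon)$ suffice. Their realization keeps the reconstructed disturbances over the whole horizon, so it has order $\log(1/\varepsilon)$ states per node even if each sample is stored only once. In their thermal mesh experiment, a static gain meets a $1\%$ loss target, whereas the selected contained design has a memory horizon of $159$ steps.

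The duration of a response and the order of the controller that generates it are different quantities. We therefore ask: *how many controller states per node are needed to contain all disturbances with vanishing loss?*

The two quantities separate because modes can share memory. A single scalar input, read from one shift register, can steer many modes to zero if their poles differ. The register must lengthen as modes are added, but a longer register also lets every mode decay further before it is cancelled. When the poles are sufficiently spread, a fixed number of register stages per mode makes the cancellation exponentially cheap. We find the critical number and show that no other design improves on it.

*Contributions.* First, under the regularity assumptions of [5], we bound from below the order of every near-optimal time invariant controller with a finite impulse response (FIR) closed loop (Theorem 1). The bound holds for each finite network and allows unrestricted communication.

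Second, we construct contained controllers whose nodes share delay lines (Theorem 2). This requires one uniformly bounded contained response and a rank condition at the origin. On statistically homogeneous networks, which include periodic and ergodic lattices, the two bounds meet at

$$
m^\star=\sup_{0<|z|<1}\frac{G(z)}{\log(1/|z|)}-\bar n
$$

states per node (Theorem 3). Here $\bar n$ is the number of plant states per node and $G$ is the Green potential of the limiting optimal closed-loop spectrum. The plant may be underactuated, and the closed loop need not be normal.

Third, for spatially invariant networks under the same assumptions, the required memory is either bounded or of exact order $\log(1/\varepsilon)$ (Corollary 1). The thermal mesh of [5] belongs to the bounded class.

These results count real scalar states, averaged over the nodes. They do not count bits or stored coefficients, and our radius and horizon bounds are larger than those of [5].

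*Related work.* The closest result is the logarithmic resource law of [5], whose response decay estimate and residual repair idea we use. The memory of particular SLS implementations is compared in [6]. Li and Ho [7] characterize the filters that implement a given response and reduce their length by optimization, allowing the response to change. Simple pole approximations avoid long horizons by giving up the FIR property [8]. None of these works determines the least order compatible with containment and near-optimality.

Our lower bound follows the subharmonic approach to performance limits [9], applied to all minors of the response at once. The construction uses the moment method of null controllability, in which eigenvalue condensation imposes a minimal control time [10]. Olshevsky [11] relates control energy to the logarithmic capacity of the spectrum. To handle nonnormal closed loops, we adapt the random regularization of Brown measure [12, 13] to real perturbations that act through the inputs. The final interconnection has the form of a virtual actuator [14].

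*Notation.* We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the induced Euclidean, Frobenius, $\mathcal H_2$ and $\mathcal H_\infty$ norms. The singular values $s_i(M)$ are in decreasing order. A block matrix has locality radius $r$ if its $(i,j)$ block vanishes whenever the graph distance $d_{\mathcal G}(i,j)$ exceeds $r$. Its principal submatrix on a node set $U$ is $M_U$. The letter $C$ denotes constants that may change between occurrences and do not depend on the network size or the tolerance.

## 2 Networked LQR and contained responses

### 2.1 Plant and cost

Consider a sequence of connected graphs $\mathcal G$ with $N\to\infty$ nodes, each carrying a real plant

$$
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad x(t)\in\mathbb R^n,
$$

with stage cost $\frac12(x^\top Qx+u^\top Ru)$. The following conditions are those of the resource law in [5].

**Assumption 1 (Uniform regularity and polynomial growth).** With constants independent of $N$:

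- (a) Each node has between $1$ and $n_{\max}$ states and at most $n_{\max}$ inputs. The matrices $A,B,Q,R$ have bounded norms and locality radius $r_0$. Moreover, $Q\succeq0$ and $R\succeq\gamma I$ with $\gamma>0$.
- (b) There are gains $K_s,L_s$ of bounded norm and $\alpha<1$ such that $\|(A-BK_s)^t\|+\|(A-L_sQ^{1/2})^t\|\le C\alpha^t$.
- (c) Every ball of radius $r$ has at most $C(1+r)^D$ nodes.

The response $\Phi=[\Phi_x;\Phi_u]=\sum_{t\ge1}\Phi[t]z^{-t}$ maps $w$ to $(x,u)$. A stable response is achievable exactly when [2]

$$
(zI-A)\Phi_x-B\Phi_u=I. \tag{1}
$$

Its cost per node is $J_N(\Phi)=\frac1{2N}\big(\|Q^{1/2}\Phi_x\|_2^2+\|R^{1/2}\Phi_u\|_2^2\big)$. The minimum $J_N^\star$ is attained by $u=-K^\star x$. We call $J_N(\Phi)-J_N^\star$ the *loss* and write

$$
F:=A-BK^\star .
$$

### 2.2 Containment and controller memory

A response is *$(r,T)$-contained* if $\Phi[t]_{ij}=0$ whenever $d_{\mathcal G}(i,j)>r$ or $t>T$. This is the exact localized constraint of [5] with $\theta=(r,r,T-1)$, and every mask of [5] lies inside one of this form.

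A *controller of order $m$* is an internally stabilizing system

$$
\xi(t+1)=A_K\xi(t)+B_Kx(t),\qquad u(t)=C_K\xi(t)+D_Kx(t),\qquad \xi(t)\in\mathbb R^m. \tag{2}
$$

Let $m_N(\varepsilon;r,T)$ be the least order of a controller with an $(r,T)$-contained response and loss at most $\varepsilon$, or $+\infty$ if none exists. The *memory per node* is

$$
\mathfrak m(\varepsilon):=\inf_{r,T}\ \limsup_{N\to\infty}\frac{m_N(\varepsilon;r,T)}{N}.
$$

Thus the radius and horizon may depend on $\varepsilon$ but not on $N$. Under its deadbeat assumption, [5] gives $\mathfrak m(\varepsilon)=O(\log(1/\varepsilon))$.

## 3 Memory required by finite impulse responses

For a square matrix $M$ and $\eta>0$, define

$$
h_\eta(M):=\tfrac12\log\det(MM^*+\eta^2I),\qquad
g_\eta(M;z):=h_\eta(I-zM)-h_\eta(zI-M).
$$

At $\eta=0$, the quantity $g_\eta(F;z)$ equals $\sum_i\log|(1-\bar\lambda_iz)/(z-\lambda_i)|$. This is the Green potential of the optimal poles $\lambda_i$ in the unit disk. A positive $\eta$ makes it insensitive to small perturbations of $F$.

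**Theorem 1 (Order bound for FIR closed loops).** Let Assumption 1 hold and fix $0<|z|<1$. There is $C_z$, independent of $N$, with the following property. If a controller of order $m$ has an FIR response and loss at most $\varepsilon\in(0,1/16]$, then for every $\eta\in(0,1/2]$,

$$
(n+m)\log\frac1{|z|}\ \ge\ g_\eta(F;z)-C_z\left[N(\eta^2+\varepsilon^{1/4})+(n+m)\frac{\log(1/\eta)}{\log(1/\varepsilon)}\right]. \tag{3}
$$

Moreover,

$$
(n+m)\log\frac1{|z|}\ \ge\ \frac12\dim\ker(zI-F)\,\log\frac1\varepsilon-C_zN. \tag{4}
$$

The proof is in Appendix A.2. The minors of an FIR response have poles only at the origin, of order at most $n+m$. A small loss forces the response to resemble $(zI-F)^{-1}$ in most directions, even inside the disk. The poles at the origin must therefore dominate the potential of all optimal poles.

By (4), a fixed network with a nonzero optimal pole needs unbounded order as $\varepsilon\to0$. Bounded memory per node is thus an effect of large networks.

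## 4 From the optimal spectrum to a memory threshold

### 4.1 Controllers with shared delay lines

The construction needs containment to be possible in the first place.

**Assumption 2 (One contained response and a rank condition).**

- (a) For some $r_d,T_d$ independent of $N$, equation (1) has an $(r_d,T_d)$-contained solution $\Phi^0$ with $\|\Phi^0[t]\|\le C$.
- (b) $AA^\top+BB^\top\succeq\gamma I$.

Part (a) follows from the local deadbeat certificate of [5] by taking $\Phi^0=[I;-K_d](zI-A+BK_d)^{-1}$. Part (b) excludes nearly uncontrollable modes at the origin. It holds, after decreasing $\gamma$, whenever $A$ or $B$ has a uniformly bounded right inverse.

We divide the nodes into *districts*, each with one shared delay line. For a partition $\mathcal P$, let $\operatorname{cut}(\mathcal P)$ be the number of edges joining different districts.

**Theorem 2 (Contained controllers with shared memory).** Under Assumptions 1 and 2 there is $C_0$, independent of $N$, with the following property. Let $\Lambda\ge C_0$, $\eta=e^{-3\Lambda}$ and $0\le\mu\le\Lambda$. Let $\mathcal P$ be a partition into districts of diameter at most $r_{\mathcal P}$. Let $N_{\rm bad}$ count the nodes in districts $U$ that fail the condition

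$$
g_\eta(F_U;z)\le|U|\left(\mu\log\frac1{|z|}+\frac1\Lambda\right)\qquad\text{for all }0<|z|<1. \tag{5}
$$

Then some controller has loss at most $e^{-\Lambda}$, an $(r,T)$-contained response with

$$
r\le r_{\mathcal P}+\Lambda^{C_0},\qquad T\le C_0\Lambda(1+r_{\mathcal P})^D,
$$

and order $m$ satisfying

$$
n+m\le\mu N+\frac{C_0N}{\Lambda}+\Lambda^{C_0}\big(\operatorname{cut}(\mathcal P)+N_{\rm bad}+1\big). \tag{6}
$$

Its closed-loop matrix is nilpotent. Its states can be assigned to nodes so that all matrices in (2) have locality radius at most $r$.

The proof is in Appendix A.4. A small random feedback separates the poles within each district, and one scalar input then cancels all of its modes. Only the nodes near a boundary, or in a small or failing district, keep individual histories.

### 4.2 The threshold for homogeneous networks

Theorem 1 concerns the spectrum of the whole network, while Theorem 2 concerns the spectra of its districts. They agree when large regions have the same statistics.

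**Assumption 3 (Statistical homogeneity).** For each word $W$ in two noncommuting letters, including the empty word, there is a number $\tau(W)$ such that

$$
\lim_{\delta\downarrow0}\ \limsup_{N\to\infty}\ \max_{\operatorname{cut}(\mathcal P)\le\delta N}\ \frac1N\sum_{U\in\mathcal P}\Big|\operatorname{tr}W(F_U,F_U^\top)-\tau(W)|U|\Big|=0 .
$$

On lattices, this follows from a condition on the plant data.

**Proposition 1 (Lattice networks).** Let the graphs be growing cubes or tori in dimension $D$, and let Assumption 1 hold with deterministic constants. Suppose that, outside a boundary layer of fixed width, the block rows of $A,B,Q,R$ are taken from a bounded stationary ergodic field on $\mathbb Z^D$. Then Assumption 3 holds almost surely, and $\tau$ depends only on the law of the field. Constant and periodic data are special cases.

Under Assumptions 1 and 3, the limits

$$
\bar n:=\lim_N\frac nN,\qquad G_\eta(z):=\lim_N\frac{g_\eta(F;z)}N,\qquad G(z):=\lim_{\eta\downarrow0}G_\eta(z)
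$$

exist, with $G(z)=+\infty$ allowed (Appendix A.5). The function $G$ is the Green potential of the Brown measure [12] associated with $\tau$. For normal or spatially invariant $F$, that measure is the limiting distribution of the optimal poles. Define

$$
m^\star:=\sup_{0<|z|<1}\frac{G(z)}{\log(1/|z|)}-\bar n. \tag{7}
$$

The following theorem is the main result.

**Theorem 3 (Sharp memory threshold).** Under Assumptions 1–3,

$$
\lim_{\varepsilon\downarrow0}\mathfrak m(\varepsilon)=m^\star .
$$

More precisely:

- (a) $\mathfrak m(\varepsilon)\le m^\star$ for every $\varepsilon>0$.
- (b) For every $m_0<m^\star$ there is $\varepsilon_0>0$ such that, for all large $N$, no controller of order at most $m_0N$ has an FIR response and loss at most $\varepsilon_0$.
- (c) $m^\star\ge\lim_N|\operatorname{tr}F^k|/N$ for every $k\ge1$.

Proposition 1 and Theorem 3 are proved in Appendix A.5. Part (b) allows any horizon and any communication pattern, so spatial containment adds nothing to the threshold. By part (c), a single nonzero spectral moment rules out near-optimal containment by static gains.

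### 4.3 Spatially invariant networks

Suppose that the graphs are tori $(\mathbb Z/L\mathbb Z)^D$ and that $A,B,Q,R$ are convolutions with kernels independent of $L$. Then $F$ has a Fourier symbol $\widehat F(\omega)$. A *flat band* is a number $\lambda\ne0$ that is an eigenvalue of $\widehat F(\omega)$ for every $\omega$. Integrals in $\omega$ are normalized to total mass one.

**Corollary 1 (Bounded or logarithmic memory).** For a spatially invariant family satisfying Assumptions 1 and 2,

$$
G(z)=\int\log\left|\frac{\det(I-z\widehat F(\omega))}{\det(zI-\widehat F(\omega))}\right|d\omega. \tag{8}
$$

For all sufficiently small $\varepsilon$, the following hold.

- (a) If there is no flat band, then $m^\star<\infty$. There are $r,T\le\log^C(1/\varepsilon)$ such that, for all large $N$,
$$
\frac{m_N(\varepsilon;r,T)}N\le m^\star+\frac C{\log(1/\varepsilon)}.
$$
- (b) If $\lambda$ is a flat band, then $m^\star=\infty$ and
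$$
\frac{\log(1/\varepsilon)}{2\log(1/|\lambda|)}-C\le\mathfrak m(\varepsilon)\le C\log(1/\varepsilon).
$$

In both cases, unless $\widehat F(\omega)$ is nilpotent for every $\omega$, a contained response with loss at most $\varepsilon$ on a large torus has $T\ge C^{-1}\log(1/\varepsilon)$.

The proof is in Appendix A.6. In case (a), the horizon must generally diverge as the loss vanishes, although the memory per node stays bounded.

## 5 Examples

*Three rings with the same decay rate.* Let $Z$ be the cyclic shift and $0<\varrho<1$. Choose $p>0$ with $(1+p)\varrho^2<1$. For each matrix $F$ in the table, set

$$
A=(1+p)F,\qquad B=R=I,\qquad Q=pI-p(1+p)F^\top F .
$$

The Riccati solution is $pI$, so $F$ is the optimal closed loop. Assumptions 1 and 2 hold because $B=I$ and $Q$ is uniformly positive definite.

| Coupling | $F$ | $m^\star$ | $\varrho=0.9$ | $\varrho=0.99$ |
|---|---|---|---|---|
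| One way | $\varrho Z$ | $0$ | $0$ | $0$ |
| Symmetric | $\frac\varrho2(Z+Z^\top)$ | $\dfrac{\log\big(1+\sqrt{1-\varrho^4}\big)}{\log(1/\varrho)}$ | $4.38$ | $18.02$ |
| None | $\varrho I$ | $\infty$ | $\infty$ | $\infty$ |

In all three cases $\|F^t\|=\varrho^t$ and $F^t$ has locality radius $t$. These decay bounds therefore do not determine the memory. The uncoupled network needs the most, because all of its poles coincide.

In the first row, (8) gives $G(z)=-\log\max\{|z|,\varrho\}$. The third row has a flat band.

In the second row, $G$ is continuous, harmonic off $[-\varrho,\varrho]$, and zero on the unit circle. By the maximum principle and symmetry, the supremum in (7) may be restricted to $0<z\le\varrho$. There $G(z)=\log((1+s)/\varrho)$ with $s=\sqrt{1-\varrho^2z^2}$, and $zG'(z)=-(1-s)/s$. Since $\log(1/z)\le-\frac12\log(1-s^2)\le s^2/(2-2s^2)$,

$$
-zG'(z)\log\frac1z\le\frac s{2(1+s)}\le\log(1+s)\le G(z).
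$$

Hence $G(z)/\log(1/z)$ increases on $(0,\varrho]$, and $z=\varrho$ gives the stated value.

*Thermal mesh.* Consider the mesh of [5] with equal edge weights, sampling interval $\Delta t$ and actuation coefficient $b>0$. At a Laplacian eigenvalue $\ell$, its data are

$$
\widehat A=\begin{bmatrix}1&\Delta t\\0&1-\ell\Delta t\end{bmatrix},\qquad
\widehat B=\begin{bmatrix}0\\b\Delta t\end{bmatrix},\qquad
\widehat Q=\operatorname{diag}(b^2,0),\qquad\widehat R=1 .
$$

It has a local deadbeat gain [5] and a local deadbeat observer. The first column of $\widehat A$ together with $\widehat B$ gives Assumption 2(b). By the return difference identity, each nonzero optimal pole satisfies

$$
a(\lambda)a(1/\lambda)+b^4\Delta t^4=0,\qquad a(z)=(z-1)(z-1+\ell\Delta t).
$$

The coefficient of $\ell^2$ in this equation is $\Delta t^2(\lambda-1)(1/\lambda-1)\ne0$. No $\lambda$ can therefore solve it for a continuum of $\ell$, and $m^\star<\infty$ on tori. By Proposition 1, square meshes have the same threshold. On large meshes, one fixed number of states per node thus suffices for containment at every loss tolerance.

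## 6 Conclusion

Under the stated assumptions, near-optimal disturbance containment requires exactly $m^\star$ controller states per node in the limit. This number depends on how the optimal poles are distributed. For spatially invariant networks it is finite unless the optimal closed loop has a flat band.

Three questions remain. We do not know whether bounded memory can be combined with the logarithmic radius and horizon of [5]. The minimal realizations used here may be poorly conditioned, so a count in bits could behave differently. Finally, the lower bound uses linearity and time invariance and does not cover switching or nonlinear controllers.

## Appendix A: Auxiliary facts and proofs

### A.1 Standard estimates

Theorem 1 of [5] states that, under Assumption 1(a)–(b),

$$
\|(F^t)_{ij}\|+\|(K^\star F^t)_{ij}\|\le C\rho_{\rm lc}^{\,t+c_{\rm lc}\max\{d_{\mathcal G}(i,j)-r_0t,\,0\}}
$$

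with uniform $\rho_{\rm lc}<1$ and $c_{\rm lc}>0$. Let $K^{(r)}$ be the truncation of $K^\star$ to radius $r$. Summing over rows and columns with Assumption 1(c) gives a uniform $\rho_0<1$ such that

$$
\|F^t\|\le C\rho_0^t,\qquad\|K^\star\|\le C,\qquad\|K^\star-K^{(r)}\|\le C\rho_0^r. \tag{9}
$$

The Riccati solution $P^\star$ is uniformly bounded, by comparison with the cost of $K_s$. For an achievable response, put $Y:=\Phi_u+K^\star\Phi_x$. Equation (1) and completion of squares give

$$
(zI-F)\Phi_x=I+BY,\qquad J_N(\Phi)-J_N^\star=\frac1{2N}\big\|(R+B^\top P^\star B)^{1/2}Y\big\|_2^2. \tag{10}
$$

Let $M,M'$ be $k\times k$ matrices of bounded norm. Suppose that $M-M'$ is a matrix of rank at most $j$ plus a matrix of norm at most $s\le1$. Interlacing and Weyl's inequality for singular values give, for $\eta\le1/2$,

$$
|h_\eta(M)-h_\eta(M')|\le Cj\log(1/\eta)+ks/\eta. \tag{11}
$$

We also use the standard ball growing argument [15].

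**Lemma 1 (Partitions).** For $0<\delta<1$, there is a partition into sets of diameter at most $C\delta^{-2}$ that cuts at most $\delta N$ edges.

*Proof.* Let $\Delta$ bound the degrees. In the graph induced by the unassigned nodes, grow a ball until the next sphere has at most $\delta/\Delta$ times as many nodes as the ball. Remove the ball and repeat. Each removal cuts at most $\delta$ edges per removed node. The radius $s$ satisfies $(1+\delta/\Delta)^s\le C(1+s)^D$, so $s\le C\delta^{-2}$. ∎

### A.2 Proof of Theorem 1

Put $k=n+m$, and let $\omega_z$ be harmonic measure on the unit circle at $z$. Its density is bounded in terms of $z$.

*A subharmonic inequality.* Let $H$ be an $n\times n$ FIR transfer matrix with a realization of order $k$ and state matrix $M$. By the Schur complement formula, every minor of $H(\zeta)$ is a polynomial divided by $\det(\zeta I-M)$. Since $H$ is FIR, $\zeta^k$ times each minor is entire. By Cauchy–Binet, $e^{2h_\eta(H)}$ is a sum of squared moduli of minors with constant positive weights. Thus $h_\eta(H(\zeta))+k\log|\zeta|$ is the logarithm of the norm of an entire vector function. It is subharmonic, so

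$$
h_\eta(H(z))\le k\log\frac1{|z|}+\int h_\eta(H)\,d\omega_z. \tag{12}
$$

This applies to $\Phi_x$ and to $E:=BY$. By (10), $\int\|E\|_F^2\,d\omega_z\le C_z\varepsilon N$.

*The error is small in most directions.* Apply (12) to $E$ with $\sqrt\varepsilon$ in place of $\eta$, and use $\log(1+x)\le x$ on the circle. This gives

$$
\frac12\sum_i\log\left(1+\frac{s_i(E(z))^2}\varepsilon\right)\le k\log\frac1{|z|}+C_zN. \tag{13}
$$

If $\psi^*(zI-F)=0$, then $\psi^*E(z)=-\psi^*$ by (10). Hence at least $\dim\ker(zI-F)$ singular values of $E(z)$ are at least one, which proves (4).

Let $j$ be the number of singular values of $E(z)$ above $\varepsilon^{1/4}$. Since $N\le k$, (13) gives $j\le C_zk/\log(1/\varepsilon)$. The matrix $I+E(z)=(zI-F)\Phi_x(z)$ has at least $n-j$ singular values no smaller than $1-\varepsilon^{1/4}$. Horn's product inequality gives

$$
(1-\varepsilon^{1/4})^n\le\prod_{i\le n-j}s_i(zI-F)\,s_i(\Phi_x(z)).
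$$

Every $n\times n$ matrix $M$ satisfies $\sum_{i\le n-j}\log s_i(M)\le h_\eta(M)+j\log(1/\eta)$. Therefore

$$
h_\eta(\Phi_x(z))\ge-h_\eta(zI-F)-2n\varepsilon^{1/4}-2j\log(1/\eta). \tag{14}
$$

*Boundary values.* For $|\zeta|=1$, put $M=\zeta I-F$. Then

$$
\Phi_x\Phi_x^*+\eta^2I=M^{-1}\big[(I+E)(I+E)^*+\eta^2MM^*\big]M^{-*}.
$$

Since $F$ is real, $|\det M|=|\det(I-\zeta F)|$. The inequality $\log\det X\le\operatorname{tr}(X-I)$ gives

$$
h_\eta(\Phi_x(\zeta))\le-\log|\det(I-\zeta F)|+\sqrt n\|E\|_F+\tfrac12\|E\|_F^2+C\eta^2n .
$$

The first term is harmonic on the closed disk. Integration gives

$$
\int h_\eta(\Phi_x)\,d\omega_z\le-\log|\det(I-zF)|+C_zN(\sqrt\varepsilon+\eta^2). \tag{15}
$$

By (9), $(I-zF)^{-1}$ is uniformly bounded on the closed disk, so

$$
0\le h_\eta(I-zF)-\log|\det(I-zF)|\le C\eta^2N. \tag{16}
$$

Combining (12) for $\Phi_x$ with (14)–(16) proves (3). ∎

### A.3 Single-input cancellation and random feedback

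**Lemma 2 (Cancellation by one input).** Let $M$ be a real matrix with distinct eigenvalues $\lambda_i$ in the open unit disk and unit left eigenvectors $\psi_i$. Let $b$ be a real vector with $|\psi_i^*b|\ge a>0$ for all $i$. Put $\mathcal B(z)=\det(zI-M)/\det(I-zM)$, and suppose that

$$
\vartheta:=\sum_i\frac{|\lambda_i|^T}{(1-|\lambda_i|)\,|\mathcal B'(\lambda_i)|}\le\frac12 .
$$

Then the system $x(t+1)=Mx(t)+bs(t)$ can be steered from any real $x_0$ to zero in $T$ steps by a real input of $\ell_2$ norm at most $2\vartheta\|x_0\|/a$.

*Proof.* The function $\mathcal B$ is a Blaschke product. For a complex vector $y$, put

$$
f_y(z)=\mathcal B(z)\sum_i\frac{y_i\lambda_i^T}{\mathcal B'(\lambda_i)(z-\lambda_i)}.
$$

This function is analytic on the closed disk, satisfies $f_y(\lambda_i)=y_i\lambda_i^T$, and is bounded by $\vartheta\max_i|y_i|$. Let $\varphi=f_{(1,\dots,1)}$.

Write each $f$ in the Hardy space $H^2$ as $f=\mathsf Pf+z^T\mathsf Lf$, where $\mathsf Pf$ is its Taylor polynomial of degree below $T$. Then $f$ and $\mathsf Pf+\varphi\mathsf Lf$ agree at every $\lambda_i$, and the operator $\varphi\mathsf L$ has norm at most $1/2$. Iteration shows that

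$$
q=\mathsf P\sum_{j\ge0}(\varphi\mathsf L)^jf_y
$$

is a polynomial of degree below $T$ with $q(\lambda_i)=y_i\lambda_i^T$ and $H^2$ norm at most $2\vartheta\max_i|y_i|$.

Take $y_i=-\psi_i^*x_0/\psi_i^*b$. Every $\psi_i^*$ then annihilates $M^Tx_0+q(M)b$, so this vector is zero. Let $s(t)$ be the real part of the coefficient of $z^{T-1-t}$ in $q$. ∎

**Lemma 3 (Regularization through the inputs).** Let $M\in\mathbb C^{k\times k}$ and $B\in\mathbb R^{k\times p}$. Let $X\in\mathbb R^{p\times k}$ have columns $t_j\nu_j$, where $\nu_j$ is uniform on the unit sphere, $\log(1/t_j)$ is uniform on $[\Lambda,2\Lambda]$, and all these variables are independent. With $\eta_1^2=e^{-4\Lambda}/(4p)$,

$$
\mathbb E\log|\det(M-BX)|\ge\tfrac12\log\det(MM^*+\eta_1^2BB^\top)-\frac{2k}\Lambda .
$$

*Proof.* We first show that, for a complex vector $a$, a complex matrix $H$ and one such column $t\nu$,

$$
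\mathbb E\log\|a+tH\nu\|^2\ge\log\big(\|a\|^2+\eta_1^2\|H\|_F^2\big)-\frac{\pi^2}{4\Lambda}. \tag{17}
$$

Put $b=H\nu$. By Cauchy–Schwarz,

$$
\|a+tb\|\,\|a-tb\|\ge\big|\|a\|^2-t^2\|b\|^2\big|=\big(\|a\|^2+t^2\|b\|^2\big)\left|\tanh\log\frac{t\|b\|}{\|a\|}\right|,
$$

where the last factor is read as one if $a$ or $b$ vanishes. The law of $b$ is symmetric, and $\int_{\mathbb R}\log|\tanh y|\,dy=-\pi^2/4$. The left side of (17) is therefore at least

$$
\mathbb E\log\big(\|a\|^2+e^{-4\Lambda}\|b\|^2\big)-\frac{\pi^2}{4\Lambda}.
$$

Diagonalize the real quadratic form $\nu\mapsto\|H\nu\|^2$ and use concavity of the logarithm. If $\nu^{(1)}$ denotes one coordinate of $\nu$, this gives

$$
\mathbb E\log\|b\|^2\ge\log\|H\|_F^2+\mathbb E\log(\nu^{(1)})^2\ge\log\frac{\|H\|_F^2}{4p}.
$$

The last step writes $\nu$ as a normalized Gaussian vector and uses $\mathbb E\log\xi^2>-\log4$ for a standard normal $\xi$. Jensen's inequality for the convex increasing function $y\mapsto\log(\|a\|^2+e^{y-4\Lambda})$ now proves (17).

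The determinant is affine in each column of $X$. Regard it as a polynomial in columns $j+1,\dots,k$. Let $a_j$ be its coefficient vector, with coefficients of degree $l$ weighted by $\eta_1^l$. Given the earlier columns, $a_j=a+t_jH\nu_j$ with $\|a\|^2+\eta_1^2\|H\|_F^2=\|a_{j-1}\|^2$. Applying (17) $k$ times gives

$$
\mathbb E\log|\det(M-BX)|^2\ge\log\|a_0\|^2-\frac{\pi^2k}{4\Lambda}.
$$

Up to sign, the maximal minors of $[M,\ \eta_1B]$ occur as distinct entries of $a_0$. Cauchy–Binet completes the proof. ∎

We also use the Remez inequality of Brudnyi and Ganzburg [16]. For a polynomial $f\not\equiv0$ of degree at most $l$ on a convex body $V\subset\mathbb R^k$,

$$
\operatorname{vol}\{x\in V:|f(x)|\le s\sup\nolimits_V|f|\}\le4k\,s^{1/l}\operatorname{vol}V. \tag{18}
$$

For complex $f$, apply the real statement to a suitable $\operatorname{Re}(e^{\mathrm i\phi}f)$.

### A.4 Proof of Theorem 2

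Put $\sigma=e^{-\Lambda}$, so that $\eta=\sigma^3$. Each estimate below holds once $\Lambda$ exceeds a constant.

*Step 1: a local gain and a repair response.* By (9), there is a gain $K$ with $\|K-K^\star\|\le\sigma^4$ such that $K$, $B$ and $F_1:=A-BK$ have locality radius $r_1=O(\Lambda)$.

The matrix $\Pi=\sum_t(F^t)^\top F^t$ satisfies $I\preceq\Pi\preceq CI$ and $F^\top\Pi F=\Pi-I$. Hence $F_1$ has norm at most a uniform $\rho_1<1$ with respect to $\|x\|_\Pi=(x^\top\Pi x)^{1/2}$. Fix $\rho\in(\rho_1,1)$.

For a suitable $l=O(\Lambda)$, the response

$$
\Phi^1=\sum_{t=0}^{l-1}z^{-t-1}\begin{bmatrix}I\\-K\end{bmatrix}F_1^t+z^{-l}\Phi^0F_1^l \tag{19}
$$

satisfies (1), and $Y^1:=\Phi^1_u+K^\star\Phi^1_x$ has $\|Y^1\|_\infty\le C\sigma$. Its radius is $O(\Lambda^2)$ and its horizon is $T_1=O(\Lambda)$.

We also have the Hautus bound

$$
\|\psi^*[zI-F_1,\ B]\|\ge C^{-1}\|\psi\|,\qquad|z|\le1. \tag{20}
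$$

Since $K$ is bounded, it suffices to prove this with $A$ in place of $F_1$. For $|z|\le\sqrt\gamma/2$, use Assumption 2(b). For larger $|z|$, the matrix $\Phi^0(z)$ is a bounded right inverse of $[zI-A,\ -B]$.

*Step 2: decoupled cells.* Intersect $\mathcal P$ with the partition of Lemma 1 for $\delta=\Lambda^{-D-2}$. The resulting *cells* have diameter and size at most $\Lambda^C$. The *collar* consists of all nodes within distance $2r_1$ of another cell. It has at most $C\Lambda^D\operatorname{cut}(\mathcal P)+C\Lambda^{-2}N$ nodes.

For a cell $c$ with $n_c$ states, let $J$ be the inclusion of its state coordinates. Define

$$
F_c=(J^\top\Pi J)^{-1}J^\top\Pi F_1J .
$$

Then $JF_c$ is the $\Pi$-orthogonal projection of $F_1J$ onto the range of $J$. Consequently $\|JF_cx\|_\Pi\le\rho_1\|Jx\|_\Pi$. Moreover, the columns of $JF_c$ and $F_1$ agree at every node whose $r_1$-ball lies in $c$.

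Let $B_c$ be the block of $B$ on $c$, augmented by one identity column for each collar state of $c$. These added inputs are fictitious and will be removed in Step 5. We claim that, for a uniform $c_H\in(0,1)$,

$$
\|\psi^*[zI-F_c,\ B_c]\|\ge c_H\|\psi\|,\qquad|z|\le1. \tag{21}
$$

Split $\psi=\psi'+\psi''$, where $\psi'$ is the collar part. The identity columns show that the left side is at least $\|\psi'\|$. The row vector $(J\psi'')^*[zI-F_1,\ B]$ is supported on columns that the construction leaves unchanged. By (20), the left side of (21) is therefore also at least $C^{-1}\|\psi''\|-C\|\psi'\|$. These two bounds give (21).

Call a district *active* if it satisfies (5) and $|U|\ge\Lambda^{C_1}$. We choose $C_1$ large relative to the constants of Steps 3 and 4, which do not depend on it. On an active district, let $\widetilde F_U$ and $\widetilde B_U$ be the direct sums of the $F_c$ and $B_c$. On every other district, take $\widetilde F_U=0$ and no inputs. This defines a decoupled *surrogate plant* $(\widetilde F,\widetilde B)$ with input $v$.

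Let $\mathcal X$ be the union of the collar and the inactive districts. Since $\mathcal G$ is connected, there are at most $\operatorname{cut}(\mathcal P)+1$ districts. Hence

$$
|\mathcal X|\le C\Lambda^{-2}N+(C\Lambda^D+\Lambda^{C_1})(\operatorname{cut}(\mathcal P)+1)+N_{\rm bad}. \tag{22}
$$

*Step 3: pole separation.* Fix an active district $U$. Draw independent matrices $X_c$ for its cells as in Lemma 3, and put

$$
X=\bigoplus_cX_c,\qquad M=\widetilde F_U+\widetilde B_UX,\qquad\chi_c(z)=\det(zI-F_c-B_cX_c).
$$

We always have $\|X\|\le\Lambda^C\sigma$, so $\|M^t\|\le C\rho^t$.

For $H=zI-F_c$ with $|z|\le1$, (21) and $\eta\le c_H\eta_1$ give

$$
HH^*+\eta_1^2B_cB_c^\top\succeq(1-\eta_1^2)(HH^*+\eta^2I).
$$

Lemma 3 therefore yields

$$
\mathbb E\log|\chi_c(z)|\ge h_\eta(zI-F_c)-3n_c/\Lambda,\qquad|z|\le1. \tag{23}
$$

In particular, $M$ is almost surely invertible.

The matrix $X_c$ has density at most $\exp(\Lambda^C)$ on a cube $[-1,1]^k$ with $k\le\Lambda^C$. Let $f$ be a polynomial of degree at most $\Lambda^C$ whose supremum on this cube is at least $\exp(-\Lambda^C)$. By (18),

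$$
\mathbb P\{\log|f(X_c)|\le-y\}\le\exp(\Lambda^C-y\Lambda^{-C}),\qquad y\ge0. \tag{24}
$$

By (23), this applies to $\chi_c(z)$ for each fixed $|z|\le1$. Since also $|\chi_c(z)|\le2^{n_c}$, the fourth moment of $\log|\chi_c(z)|$ is at most $\Lambda^C$.

The bound (24) also applies to the discriminant $\operatorname{disc}\chi_c$. To see this, we construct a complex gain $X_c'$ with $\|X'_c\|\le1$ by moving the eigenvalues of $F_c$ one at a time, starting from $X_c'=0$. Let $\lambda$ be an eigenvalue not yet moved, and let $\psi$ be a corresponding unit left eigenvector of $F_c+B_cX'_c$. Then $\psi^*(\lambda I-F_c)=\psi^*B_cX_c'$, so (21) gives $\|B_c^\top\psi\|\ge c_H/2$. Add

$$
t\,B_c^\top\psi\psi^*/\|B_c^\top\psi\|^2
$$

to $X_c'$. This leaves the closed loop unchanged on its invariant subspace $\ker\psi^*$ and moves one copy of $\lambda$ to $\lambda+t$. Some $|t|\le c_H/(2n_c)$ places it at distance at least $c_H/(4n_c^2)$ from the eigenvalues already moved. Each increment has norm at most $1/n_c$.

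The final discriminant has modulus at least $\exp(-\Lambda^C)$. A univariate polynomial of degree $j$ satisfies Bernstein's inequality $\sup_{|z|\le1}|f|\le(1+\sqrt2)^j\sup_{[-1,1]}|f|$. Applied in each variable, it gives the required lower bound on the real cube.

Now consider the following two events.

- Every cell satisfies $\log|\operatorname{disc}\chi_c|\ge-|U|/\Lambda$.
- For every cell $c$ and every root $\lambda$ of $\chi_c$,
$$
\sum_{c'\ne c}\log|\chi_{c'}(\lambda)|\ge\sum_{c'\ne c}\big(h_\eta(\lambda I-F_{c'})-3n_{c'}/\Lambda\big)-|U|/\Lambda .
$$

By (24), the first fails with probability at most $|U|\exp(\Lambda^C-|U|\Lambda^{-C})$. For the second, condition on $X_c$, which fixes $\lambda$. The summands are then independent, and their centered sum has fourth moment at most $\Lambda^C|U|^2$. By (23), Markov's inequality and a union bound over the roots, this event fails with probability at most $\Lambda^C/|U|$.

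For large $C_1$, we can thus fix $X$ so that both events hold and $M$ is invertible. Each root of $\chi_c$ satisfies $|\chi_c'(\lambda)|\ge2^{-n_c^2}|\operatorname{disc}\chi_c|$, and $h_\eta(\lambda I-F_c)\le Cn_c$. Therefore $\chi=\prod_c\chi_c$ satisfies

$$
\log|\chi'(\lambda)|\ge h_\eta(\lambda I-\widetilde F_U)-C|U|/\Lambda \tag{25}
$$

at every eigenvalue $\lambda$ of $M$. In particular, these eigenvalues are simple.

*Step 4: one delay line per district.* Since $(I-\lambda\widetilde F_U)^{-1}$ is uniformly bounded,

$$
\log|\det(I-\lambda M)|\le h_\eta(I-\lambda\widetilde F_U)+\Lambda^C\sigma|U|.
$$

Let $k_U$ be the number of collar nodes in $U$. The difference $\widetilde F_U-F_U$ is a matrix of rank at most $n_{\max}k_U$ plus a matrix of norm at most $C\sigma^4$. Combining (25), (11) and (5), the Blaschke product of Lemma 2 satisfies

$$
-\log|\mathcal B'(\lambda)|\le\mu|U|\log\frac1{|\lambda|}+C\left(\frac{|U|}\Lambda+\Lambda k_U\right).
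$$

Since $|\lambda|\le\rho$, a sufficiently large constant $C_2$ in

$$
T_U=\left\lceil\mu|U|+C_2\left(\frac{|U|}\Lambda+\Lambda k_U\right)\right\rceil\le C\Lambda|U| \tag{26}
$$

gives $\vartheta\le C|U|e^{-|U|/\Lambda}\le1/2$ for $T=T_U$.

By (21), each unit left eigenvector of $M$ has $\|\psi_i^*\widetilde B_U\|\ge c_H/2$. For a uniformly random real unit vector $\beta$, the probability that $|\psi_i^*\widetilde B_U\beta|\le a$ is at most $Ca|U|^{1/2}$. A union bound gives one $\beta$ with $|\psi_i^*\widetilde B_U\beta|\ge C^{-1}|U|^{-3/2}$ for all $i$.

Apply Lemma 2 with $b=\widetilde B_U\beta$ to each coordinate vector. The resulting inputs form a strictly proper FIR row $\Psi_s$ of horizon $T_U$, with $\|\Psi_s\|_\infty\le C\Lambda|U|^4e^{-|U|/\Lambda}\le\sigma$. Put

$$
\Psi_x=(zI-M)^{-1}(I+b\Psi_s),\qquad\Psi_v=X\Psi_x+\beta\Psi_s .
$$

Then $\Psi=[\Psi_x;\Psi_v]$ is an achievable response of the surrogate district. It has horizon $T_U$ and satisfies

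$$
\|\Psi_x\|_\infty\le C,\qquad\|\Psi_v\|_\infty\le\Lambda^C\sigma. \tag{27}
$$

Because $\Psi_s$ has one output, a shift register with $T_U$ states realizes it. Its cascade with $M$ realizes $\Psi$. As $M$ is invertible, zero is an eigenvalue of this cascade of algebraic multiplicity $T_U$. Since $\Psi$ is FIR, a minimal realization $(M_0,B_0,[C_x;C_v])$ is nilpotent and hence has order at most $T_U$.

Achievability and reachability of this realization give

$$
C_xB_0=I,\qquad C_xM_0=\widetilde F_UC_x+\widetilde B_UC_v .
$$

Choose $C_\xi$ of full row rank whose kernel is the range of $B_0$. Then $[C_x;C_\xi]$ is invertible. In the coordinates $(x,\xi)=(C_x\zeta,C_\xi\zeta)$, the realization reads

$$
x^+=\widetilde F_Ux+\widetilde B_Uv+w,\qquad\xi^+=C_\xi M_0\zeta,\qquad v=C_v\zeta .
$$

This is the surrogate district in feedback with a controller of order at most $T_U-n_U$, where $n_U$ is the number of plant states in $U$. Its closed-loop matrix is nilpotent. Inactive districts need no controller and have $\Psi_x=z^{-1}I$.

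*Step 5: recoupling.* Let $I_uv$ be the physical part of $v$, extended by zero on inactive districts. Put

$$
\Gamma=[\widetilde F-F_1,\ \ \widetilde B-BI_u].
$$

This matrix has bounded norm and locality radius at most $\Lambda^C$. Its columns vanish outside $\mathcal X$. Let the district controllers compute $v$ from the signal $\tilde x$, where

$$
\tilde x=x+\Phi^1_xd,\qquad d=\Gamma\begin{bmatrix}\tilde x\\v\end{bmatrix},\qquad u=-K\tilde x+I_uv-\Phi^1_ud .
$$

These equations are well posed because $\Phi^1$ is strictly proper. Besides the district controllers, they store only the last $T_1$ values of $(\tilde x,v)$ on $\mathcal X$, which takes at most $C\Lambda|\mathcal X|$ states.

Equation (1) for $\Phi^1$ gives, for arbitrary initial contents of these registers,

$$
\tilde x^+=F_1\tilde x+BI_uv+d+w=\widetilde F\tilde x+\widetilde Bv+w .
$$

Thus the closed loop consists of the nilpotent surrogate loops followed by shift registers, and it is nilpotent. With $\Psi$ now denoting the direct sum of the district responses,

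$$
\Phi=\begin{bmatrix}\Psi_x\\-K\Psi_x+I_u\Psi_v\end{bmatrix}-\Phi^1\Gamma\Psi,\qquad
Y=(K^\star-K)\Psi_x+I_u\Psi_v-Y^1\Gamma\Psi .
$$

The response and the controller equations have radius at most $r_{\mathcal P}+\Lambda^C$. The horizon is at most $\max_UT_U+T_1\le C\Lambda(1+r_{\mathcal P})^D$, where $T_U=1$ on inactive districts. By (27), $\|Y\|_\infty\le\Lambda^C\sigma$, so (10) bounds the loss by $\Lambda^C\sigma^2\le\sigma$. Finally, (26) gives

$$
n+m\le\sum_{U\text{ active}}T_U+C\Lambda|\mathcal X|\le\mu N+CN/\Lambda+C\Lambda|\mathcal X| .
$$

Substituting (22) proves (6). ∎

### A.5 Proofs for homogeneous networks

Fix $\eta$, and approximate $\frac12\log(s+\eta^2)$ uniformly by polynomials on a bounded interval of $s\ge0$. Up to an arbitrarily small error per node, $g_\eta(F_U;z)$ is then a combination of traces of finitely many words, with coefficients bounded on $|z|\le1$. Assumption 3 for the trivial partition shows that $g_\eta(F;z)/N$ converges uniformly to a limit $G_\eta(z)$. For general partitions it gives

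$$
\lim_{\delta\downarrow0}\limsup_N\max_{\operatorname{cut}(\mathcal P)\le\delta N}\frac1N\sum_{U\in\mathcal P}\sup_{|z|\le1}\big|g_\eta(F_U;z)-|U|G_\eta(z)\big|=0. \tag{28}
$$

By (16) and the monotonicity of $h_\eta$ in $\eta$, the limit $G$ exists and

$$
G_\eta\le G+C\eta^2. \tag{29}
$$

*Proof of Theorem 3.* We begin with (c). Put $\tau_k=\lim_N\operatorname{tr}F^k/N$, so that $|\tau_k|\le C\rho_0^k$. For $\rho_0<s<1$, both resolvents are uniformly bounded at $z=se^{\mathrm i\phi}$. Expanding the logarithms gives

$$
G(se^{\mathrm i\phi})=\bar n\log\frac1s+\sum_{k\ge1}\frac{\tau_k}k(s^{-k}-s^k)\cos k\phi .
$$

Letting $s\uparrow1$ in (7) shows that $m^\star-2\sum_k\tau_k\cos k\phi\ge0$. The Fourier coefficients of a nonnegative function are bounded by its mean, so $m^\star\ge|\tau_k|$.

For (a), assume that $m^\star<\infty$ and put $\mu=\bar n+m^\star$. Take any sufficiently large $\Lambda\ge\max\{C_0,\mu,\log(1/\varepsilon)\}$ and $\eta=e^{-3\Lambda}$. By (7) and (29),

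$$
G_\eta(z)\le\mu\log\frac1{|z|}+\frac1{2\Lambda}. \tag{30}
$$

Use the partition of Lemma 1 with parameter $\delta$. A district that fails (5) contributes at least $|U|/(2\Lambda)$ to the sum in (28). Hence $\limsup_NN_{\rm bad}/N\to0$ as $\delta\downarrow0$. For each $\delta$, Theorem 2 gives a radius and a horizon independent of $N$. Letting $\delta\downarrow0$ in (6) yields $\mathfrak m(\varepsilon)\le m^\star+C_0/\Lambda$. Now let $\Lambda\to\infty$.

For (b), choose $z$ with $G(z)>(\bar n+m_0)\log(1/|z|)$. Choose $\eta$ so that $G_\eta(z)-C_z\eta^2$ still exceeds the right side. For sufficiently small $\varepsilon=\varepsilon_0$, inequality (3) then fails for all large $N$ whenever $m\le m_0N$.

Since $\mathfrak m$ is nonincreasing, (a) and (b) give the limit. ∎

*Proof of Proposition 1.* Start the Riccati recursion at $P_0=CI\succeq P^\star$. Monotonicity and comparison with the gain $K^\star$ give $0\preceq P_t-P^\star\preceq(F^t)^\top P_0F^t$. The convergence is therefore uniform in $N$. Each inverse in the recursion is that of a symmetric matrix with spectrum in a fixed interval $[\gamma,C]$, so it can be approximated uniformly by a polynomial. Thus $F$ is approximated in norm, uniformly in $N$, by fixed noncommutative polynomials $F'$ in the plant matrices and their transposes. It suffices to verify Assumption 3 for countably many such $F'$.

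Fix $F'$ and a word $W$. Away from the boundary, $\operatorname{tr}W(F',F'^\top)_{ii}$ equals a bounded stationary ergodic field $f_i$. Put $\tau=\mathbb Ef_0$. By locality, replacing every $\operatorname{tr}W(F'_U,F_U'^\top)$ by $\sum_{i\in U}f_i$ causes a total error of at most $C_{W,F'}\operatorname{cut}(\mathcal P)+o(N)$.

Let $\bar f_i$ be the average of $f$ over $i+[0,k)^D$. For each fixed shift $v$,

$$
\sum_U|U\,\triangle\,(U+v)|\le C_v\operatorname{cut}(\mathcal P)+o(N).
$$

Replacing $f$ by $\bar f$ therefore causes a further error of the same form, with a constant depending on $k$. The remaining sum is at most $\sum_i|\bar f_i-\tau|$, regardless of $\mathcal P$. By the pointwise ergodic theorem, this sum divided by $N$ converges almost surely to $\mathbb E|\bar f_0-\tau|$. By the mean ergodic theorem, that limit tends to zero as $k\to\infty$. ∎

### A.6 Proof of Corollary 1

Assumption 1(b) gives uniform Hautus bounds for $|z|\ge1$ at a dense set of frequencies. By continuity, the symbols are stabilizable and detectable at every frequency. The implicit function theorem for the stabilizing Riccati solution shows that $\widehat F$ is real analytic. Riemann sums and monotone convergence give (8), and Proposition 1 gives Assumption 3.

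*Finiteness without a flat band.* The functions $f_z(\omega)=\det(zI-\widehat F(\omega))$ lie in a finite-dimensional space $\mathcal E$ of real analytic functions. Fix a norm on $\mathcal E$. We claim that

$$
\int\log|f|\,d\omega\ge\log\|f\|-C,\qquad f\in\mathcal E. \tag{31}
$$

At each pair $(f,\omega)$ with $\|f\|=1$, some directional derivative of $\operatorname{Re}f$ or $\operatorname{Im}f$, possibly of order zero, is nonzero. It remains so for nearby pairs. A real function whose $l$th derivative is bounded away from zero on an interval has modulus at most $s$ on a set of measure $O(s^{1/l})$. Fubini's theorem and compactness give $\operatorname{vol}\{|f|\le s\}\le Cs^{1/C}$ uniformly over $\|f\|=1$, which proves (31).

Without a flat band, the polynomial map $z\mapsto f_z$ has no zero in $0<|z|\le1$. Hence $\|f_z\|\ge C^{-1}|z|^{\bar n}$, and (31) gives $G(z)\le C+\bar n\log(1/|z|)$. Near the unit circle, the series in Appendix A.5 gives $G(z)\le C\log(1/|z|)$. Thus $m^\star<\infty$.

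*Radius and horizon.* Put $\Lambda=\log(1/\varepsilon)$ and $\mu=\bar n+m^\star$. Tile the torus by cubes of side $s$, leaving $o(N)$ nodes as singletons. Then $\operatorname{cut}(\mathcal P)\le DN/s+o(N)$. With $F_1$ from Appendix A.4, the matrix $F_1-\bigoplus_U(F_1)_U$ has rank at most $C\Lambda^D\operatorname{cut}(\mathcal P)$. By (11),

$$
\Big|\sum_Ug_\eta(F_U;z)-g_\eta(F;z)\Big|\le C\Lambda^{D+1}\operatorname{cut}(\mathcal P)+Ce^{-\Lambda}N .
$$

All cubes have the same matrix $F_U$. Uniformly in $z$, they therefore satisfy

$$
g_\eta(F_U;z)/|U|\le G_\eta(z)+C\Lambda^{D+1}/s+Ce^{-\Lambda}+o(1).
$$

Take $s=\lceil\Lambda^{C_0+D+3}\rceil$. By (30), every cube satisfies (5) for large $N$. Theorem 2 now gives (a).

*Flat band.* In this case (8) gives $G(\lambda)=\infty$. Also $\dim\ker(\lambda I-F)\ge N$, so (4) gives the lower bound in (b). The standard SLS realization [2] of the response (19) has at most $nT_1$ states and gives the upper bound.

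*Necessary horizon.* If $\Phi_x[T+1]=0$, then (10) gives $F^T=-\sum_{t=1}^TF^{T-t}BY[t]$. By (9) and (10), $\|F^T\|_F^2\le C\varepsilon N$. If $\widehat F$ is not everywhere nilpotent, its spectral radius exceeds some $a>0$ on an open set of frequencies. Then $\|F^T\|_F^2\ge C^{-1}a^{2T}N$ for large $N$, and $T\ge C^{-1}\log(1/\varepsilon)$ follows for small $\varepsilon$. ∎

## References

[1] Y.-S. Wang, N. Matni, and J. C. Doyle, "Localized LQR optimal control," *IEEE Conference on Decision and Control*, 2014.

[2] Y.-S. Wang, N. Matni, and J. C. Doyle, "A system-level approach to controller synthesis," *IEEE Trans. Automat. Control* 64, 2019.

[3] J. Anderson, J. C. Doyle, S. H. Low, and N. Matni, "System level synthesis," *Annual Reviews in Control* 47, 2019.

[4] S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," *SIAM J. Control Optim.* 61, 2023.

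[5] C. Zhou and J. Matias, "Spatiotemporal response decay for near-optimal distributed LQR via System Level Synthesis," arXiv:2610.11699, 2026.

[6] S.-H. Tseng and J. Anderson, "Synthesis to deployment: Cyber-physical control architectures," arXiv:2012.05211, 2020.

[7] J. S. Li and D. Ho, "Separating controller design from closed-loop design: A new perspective on system-level controller synthesis," *American Control Conference*, 2020.

[8] M. W. Fisher, G. Hug, and F. Dörfler, "Approximation by simple poles, Part II: System level synthesis beyond finite impulse response," arXiv:2203.16765.

[9] S. Boyd and C. A. Desoer, "Subharmonic functions and performance bounds on linear time-invariant feedback systems," *IMA J. Math. Control Inform.* 2, 1985.

[10] F. Ammar Khodja, A. Benabdallah, M. González-Burgos, and L. de Teresa, "A new relation between the condensation index of complex sequences and the null controllability of parabolic systems," *C. R. Math.* 351, 2013.

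[11] A. Olshevsky, "Eigenvalue clustering, control energy, and logarithmic capacity," *Systems & Control Letters* 96, 2016.

[12] L. G. Brown, "Lidskii's theorem in the type II case," in *Geometric Methods in Operator Algebras*, Longman, 1986.

[13] P. Śniady, "Random regularization of Brown spectral measure," *J. Funct. Anal.* 193, 2002.

[14] J. Lunze and T. Steffen, "Control reconfiguration after actuator failures using disturbance decoupling methods," *IEEE Trans. Automat. Control* 51, 2006.

[15] B. Awerbuch, "Complexity of network synchronization," *J. ACM* 32, 1985.

[16] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Math. USSR-Izvestiya* 7, 1973.
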